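\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumptions}{Assumptions}[section]

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\expt}[1]{\big\langle #1\big\rangle}
\newcommand{\pp}[2]{\frac{\partial #1}{\partial #2}}
\renewcommand{\v}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Linear Regression on Hypersurfaces:\\
the Solution Formulas by Rescaling and Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the formulas of Liu, He and Tsai for the
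least squares affine fit to a function on a small patch of a curved hypersurface.
After a rescaling, the problem remains nondegenerate when the size $L$ of the
patch is zero, and there its solution can be read off from a sum of three squares.
The remainder estimates follow from the symmetry $L\mapsto -L$, without expanding
any error term. The proof applies to the hypersurface itself as well as to its
quadratic approximation. The same argument gives a formula in higher codimension,
under a nondegeneracy condition, and recovers the formulas for curves in $\bbR^d$.
\end{abstract}

\section{Introduction}

According to the manifold hypothesis, data in $\bbR^d$ tend to lie near a
submanifold $\cM$ of smaller dimension \citep{FMN}. A model fitted to such data
is still defined on all of $\bbR^d$, and one would like to know what determines
its behavior away from $\cM$. The most basic instance is local linear regression.
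Given a target $g:\bbR^d\to\bbR$ and a probability measure $\rho$ on a small patch
of $\cM$, one chooses the affine function $f(\v x)=\v w\cdot\v x+b$ that minimizes
\begin{equation}\label{eq:loss}
  \cL(\v w,b)=\int \big(\v w\cdot\v x+b-g(\v x)\big)^2\,\mathrm d\rho(\v x).
\end{equation}

The main result of \citet{LHT}, their Theorem 2.4, solves this problem
asymptotically on a hypersurface patch of size $L$. It shows that the normal
component of $\v w$ differs from the normal derivative of $g$ by an explicit
curvature term, which persists as $L\to0$. Their proof, the only one we know,
expands the entries of the normal equations in $L$ and inverts a block whose
determinant has order $L^4$. The numerators must therefore be computed up to
errors $\cO(L^6)$ and $\cO(L^8)$, and the formulas emerge from cancellations
among multiple sums (their Appendix A).

Instead of solving first and letting $L\to0$ afterwards, we rescale so that the
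problem can be solved at $L=0$. This removes the small determinant, and with it
the need for the expansions. To summarize, the proof rests on three observations:
\begin{enumerate}
  \item If tangential lengths are measured in units of $L$ and normal lengths in
  units of $L^2$, the loss extends smoothly to zero and negative values of $L$;
  \item At $L=0$ the regression reduces to projecting a vector onto a line;
  \item The patches of size $L$ and $-L$ are the same, so the corrections that
  are odd in $L$ vanish.
\end{enumerate}
The complete proof is in Section~\ref{sec:hyper} and uses only Taylor's formula
and linear algebra. Section~\ref{sec:codim} and Appendix~\ref{sec:curves} are
further applications of the argument.

\subsection*{Other related work}

\paragraph{Regression on manifolds.}
\citet{ABT} and \citet{CW} estimate a function on a manifold and its tangential
derivatives by local regression. \citet{HTW} study the normal behavior of models
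trained on data in a linear subspace. Closest to the present setting is the
analysis of locally linear embedding by \citet{WW}, whose unregularized weights
compute the intercept in \eqref{eq:loss} on a small ball. They exhibit the role
of the second fundamental form in any codimension, through a perturbation
analysis of the eigenvalues and eigenvectors of the local covariance matrix.

\paragraph{Approximation on shrinking domains.}
The devices we use are classical. Limits of best approximations on shrinking sets
are the subject of best local approximation \citep{CSS}. Replacing a space of
smooth functions by its lowest order Taylor terms is the construction of
\citet{dBR}, which \citet{BMR} apply to limits of least squares coefficients.
Rescaling by the bandwidth is standard in local polynomial regression \citep{RW}.
The fact that a symmetric scheme has an error that is even in the step size
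underlies Richardson extrapolation \citep{RG}. Our contribution is to combine
these devices into a short proof; the formulas for hypersurfaces and curves are
due to \citet{LHT}.

\section{Local linear regression on embedded submanifolds}

Let $\cM\subset\bbR^d$ have dimension $n$ and codimension $k=d-n$. Write
$\v x=(\v x',\v y)\in\bbR^n\times\bbR^k$ and $\v w=(w_1,\dots,w_n,\v w_y)$.
The regression is \emph{well-posed} if \eqref{eq:loss} has exactly one minimizer
$(\v w^*,b^*)$. We work in the setting of \citet{LHT}, with their smoothness
hypothesis made explicit.

\begin{assumptions}
The manifold, the data and the target satisfy the following.
\begin{enumerate}[label=\textbf{A.\arabic*}]
  \item\label{A1} Near the origin, $\cM$ is a graph $\v y=h(\v x')$ over its
  tangent space, so $h$ and its first derivatives vanish at $\v 0$.
  \item\label{A2} Under $\rho$, the point $\v x'$ is uniform on $[-L,L]^n$.
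  \item\label{A3} The functions $g$ and $h$ are $C^4$ near the origin.
\end{enumerate}
\end{assumptions}

All estimates are for $L\to0$ with $g$ and $h$ fixed. The variable $\v t$ is
uniform on $[-1,1]^n$, and $\langle\,\cdot\,\rangle$, $\Var$ and $\Cov$ denote
mean, variance and covariance with respect to $\v t$.

\subsection{A parabola in $\bbR^2$}\label{sec:toy}

An exactly solvable example shows what to expect. Take $h(x)=\kappa x^2$ with
$\kappa\ne0$, and $g(x,y)=x^2+x^3+x^4$. On $\cM$ the affine functions are the
polynomials in $x$ of degree at most two. The rescaled Legendre polynomials
$x^3-\frac35L^2x$ and $x^4-\frac67L^2x^2+\frac3{35}L^4$ are orthogonal to these
on $[-L,L]$, so
\begin{equation}\label{eq:toy}
  w_x^*=\frac35L^2,\qquad
  w_y^*=\frac1\kappa+\frac{6}{7\kappa}L^2,\qquad
  b^*=-\frac3{35}L^4 .
\end{equation}
Although the patch collapses to a point at $L=0$, the solution is a smooth, even
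function of $L$. We now turn this feature into a proof.

\subsection{Hypersurfaces in $\bbR^d$}\label{sec:hyper}

Let $k=1$, so that $n=d-1$. As in \citet{LHT}, the coordinate axes are principal
directions:
\begin{equation}\label{eq:h}
  h(\v x')=\sum_{i=1}^{n}\kappa_ix_i^2+\cO(|\v x'|^3).
\end{equation}
In this normalization the principal curvatures are $2\kappa_i$. They may have
either sign, and some of them may vanish.

\begin{theorem}[Solution formulas on hypersurfaces; \citealp{LHT}]\label{thm:main}
Assume \ref{A1}--\ref{A3} and \eqref{eq:h}, with
$\v\kappa=(\kappa_1,\dots,\kappa_n)\neq\v 0$. Put
\[
  a_i=\frac12\pp{^2g}{x_i^2}(\v 0),\qquad
  \lambda=\frac{\v a\cdot\v\kappa}{|\v\kappa|^2}
  =\frac12\,\frac{\sum_i\kappa_i\pp{^2g}{x_i^2}(\v 0)}{\sum_i\kappa_i^2}.
\]
For all small $L>0$ the regression is well-posed, and
\[
\begin{dcases}
  w_i^*=\pp{g}{x_i}(\v 0)+\cO(L^2),\qquad 1\le i\le n,\\
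  w_y^*=\pp{g}{y}(\v 0)+\lambda+\cO(L^2),\\
  b^*=g(\v 0)+\frac{L^2}{3}\sum_{i=1}^n(a_i-\lambda\kappa_i)+\cO(L^4).
\end{dcases}
\]
\end{theorem}

\begin{proof}
Subtracting an affine function from $g$ subtracts it from the optimal $f$ and
leaves $\v a$ unchanged. So we may assume $g(\v 0)=0$ and $\nabla g(\v 0)=\v 0$.

\emph{Step 1: rescale.} Let $G(\v x')=g(\v x',h(\v x'))$. Both $F=h$ and $F=G$
are $C^4$ and vanish at $\v 0$ together with their gradients. By Taylor's formula,
\[
  F_L(\v t):=\frac{F(L\v t)}{L^2}
  =\int_0^1(1-s)\,\v t^{T}\nabla^2F(sL\v t)\,\v t\;\mathrm ds ,
\]
and the right side is a $C^2$ function of $(L,\v t)$ for $L$ in an open interval
around $0$. At $L=0$ it is the quadratic Taylor term of $F$. Thus
$h_0=\sum_i\kappa_it_i^2$ and $G_0=\sum_ia_it_i^2+\sum_{i<j}c_{ij}t_it_j$ for
some constants $c_{ij}$. The substitution $\v x'=L\v t$, $w_i=Lv_i$, $b=L^2\beta$
gives $\cL=L^4J_L$, where
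\[
  J_L(\beta,\v v,w_y)=\expt{(\beta+\v v\cdot\v t+w_yh_L-G_L)^2}.
\]

\emph{Step 2: solve at $L=0$.} The $t_i$ are independent and symmetric with
$\langle t_i^2\rangle=\frac13$, so the functions $1$, $t_i$, $t_i^2-\frac13$ and
$t_it_j$ ($i<j$) are pairwise orthogonal. By Pythagoras,
\[
  J_0=\Big(\beta-\frac13\sum_i(a_i-w_y\kappa_i)\Big)^2+\frac13|\v v|^2
  +\Var(t_1^2)\,|\v a-w_y\v\kappa|^2+\text{const}.
\]
The third term is smallest when $w_y\v\kappa$ is the projection of $\v a$ onto
the line $\bbR\v\kappa$, and the first two terms can then be made zero. Hence
$J_0$ has the unique minimizer
\begin{equation}\label{eq:zero}
  w_y=\lambda,\qquad \v v=\v 0,\qquad \beta=\frac13\sum_i(a_i-\lambda\kappa_i).
\end{equation}

\emph{Step 3: reflect.} The coefficients of the quadratic polynomial $J_L$ are
$C^2$ in $L$, and by Step 2 its Hessian is positive definite at $L=0$. So for
small $|L|$ it has a unique minimizer, which is $C^2$ in $L$ by Cramer's rule.
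In particular $\v v(L)=\cO(L)$. Since $F_{-L}(\v t)=F_L(-\v t)$ and $-\v t$ has
the same distribution as $\v t$,
\[
  J_{-L}(\beta,\v v,w_y)=J_L(\beta,-\v v,w_y).
\]
By uniqueness, $\beta(L)$ and $w_y(L)$ are even. They therefore differ from their
values \eqref{eq:zero} by $\cO(L^2)$. Substituting into $w_i=Lv_i$ and
$b=L^2\beta$ proves the theorem.
\end{proof}

We close the hypersurface case by comparing this statement with Theorem 2.4 of
\citet{LHT}.
\begin{enumerate}
  \item \textbf{The hypotheses.} Their computation is carried out on the quadric
  $h=\sum_i\kappa_ix_i^2$, and they assume that the regression is well-posed.
  This forces $\v\kappa\ne\v 0$, since otherwise $w_y$ does not appear in the
  loss. Theorem~\ref{thm:main} covers that case, and also shows that the higher
  order terms in \eqref{eq:h} do not change the formulas.

  \item \textbf{The intercept.} Inserting the value of $\lambda$ and collecting
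  the coefficient of $a_i$ gives their expression:
  \[
    \sum_i(a_i-\lambda\kappa_i)
    =\sum_ia_i\,\frac{|\v\kappa|^2-\kappa_i\sum_j\kappa_j}{|\v\kappa|^2}
    =\frac12\sum_i\pp{^2g}{x_i^2}(\v 0)\,
    \frac{\sum_{j\ne i}\kappa_j^2-\kappa_i\sum_{j\ne i}\kappa_j}{\sum_j\kappa_j^2}.
  \]
  Their statement records the $L^2$ term inside an $\cO(\cdot)$. We have proved
  the precise form, with remainder $\cO(L^4)$, that ends their Appendix A.

  \item \textbf{The remainders.} By \eqref{eq:toy}, none of the three orders can
  be improved.
\end{enumerate}

\subsection{Submanifolds of codimension $k$}\label{sec:codim}

Now let $h$ take values in $\bbR^k$. If $\cM$ is flat in a normal direction
$\v\nu\ne\v 0$, meaning $\v\nu\cdot h\equiv0$ on the patch, then adding $\v\nu$
to $\v w_y$ does not change the loss. This is the ill-posedness in Theorem 2.5 of
\citet{LHT}, who leave open a solution formula for general $k$. The proof above
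gives one whenever $\cM$ bends to second order in every normal direction.

Let $\v q=(q_1,\dots,q_k)$ be the quadratic Taylor term of $h$ at the origin, and
let $p$ be that of $\v x'\mapsto g(\v x',\v 0)$. We regard both as functions of
$\v t$. None of these forms needs to be diagonal.

\begin{theorem}[Solution formulas in codimension $k$]\label{thm:codim}
Assume \ref{A1}--\ref{A3}, and suppose that $q_1,\dots,q_k$ are linearly
independent. Then the matrix $C=\big(\Cov(q_\alpha,q_\gamma)\big)_{\alpha,\gamma}$
is invertible. Put $\v\lambda=C^{-1}\big(\Cov(q_\alpha,p)\big)_\alpha$. For all
small $L>0$ the regression is well-posed, and
\[
\begin{dcases}
  w_i^*=\pp{g}{x_i}(\v 0)+\cO(L^2),\qquad 1\le i\le n,\\
  \v w_y^*=\nabla_{\v y}g(\v 0)+\v\lambda+\cO(L^2),\\
  b^*=g(\v 0)+L^2\expt{p-\v\lambda\cdot\v q}+\cO(L^4).
\end{dcases}
\]
\end{theorem}

\begin{proof}
A quadratic form of variance zero is constant, hence zero. So $C$ is positive
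definite. Repeat the proof of Theorem~\ref{thm:main} with $\v w_y\cdot h_L$ in
place of $w_yh_L$. Now $h_0=\v q$ and $G_0=p$, and only Step 2 changes. Since
$p-\v w_y\cdot\v q$ is even in $\v t$ and $\v v\cdot\v t$ is odd,
\[
  J_0=\Big(\beta-\expt{p-\v w_y\cdot\v q}\Big)^2+\frac13|\v v|^2
  +\Var(p-\v w_y\cdot\v q).
\]
The unique minimizer is $\v w_y=\v\lambda$, $\v v=\v 0$,
$\beta=\langle p-\v\lambda\cdot\v q\rangle$, and Step 3 applies as before.
\end{proof}

These quantities are explicit. For symmetric matrices $S$ and $T$, the
orthogonality used in Step 2 gives
\[
  \expt{\v t^TS\v t}=\frac13\operatorname{tr}S,\qquad
  \Cov(\v t^TS\v t,\v t^TT\v t)
  =\frac4{45}\sum_iS_{ii}T_{ii}+\frac49\sum_{i<j}S_{ij}T_{ij}.
\]
The independence hypothesis requires $k\le n(n+1)/2$, which excludes curves in
$\bbR^d$ for $d\ge3$. Appendix~\ref{sec:curves} treats them with a different
rescaling and the same reflection.

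\section{Conclusions and future work}

In suitable units, local linear regression on a curved hypersurface is a regular
perturbation of a single projection: the vector $\v a$ of second order
coefficients of the target is projected onto the curvature vector $\v\kappa$. The
coefficient of this projection is the bias of the normal slope, its residual
determines the bias of the intercept, and symmetry accounts for the remainders.

It would be useful to have equally explicit formulas for submanifolds of dimension
at least two that bend to different orders in different normal directions. The
space of lowest order terms of \citet{dBR} is the natural candidate for the model
space at $L=0$.

\appendix
\section{Solution formulas for curves in $\bbR^d$}\label{sec:curves}

In their Theorems B.2 and B.4, \citet{LHT} replace a curve by its monomial model
in the Frenet frame,
\[
  \v r(x)=(k_1x,\,k_2x^2,\,\dots,\,k_dx^d),\qquad k_1=1,
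\]
with $x$ uniform on $[-L,L]$. For general $d$ they obtain the solution by matched
asymptotics. On this model $f$ is the polynomial $b+\sum_mk_mw_mx^m$, so the
regression is well-posed exactly when every $k_m$ is nonzero.

\begin{theorem}[Solution formulas on curves]\label{thm:curve}
Let $g$ be $C^{d+2}$ near the origin, and let every $k_m$ be nonzero. Denote by
$e_m$ the least even integer greater than $d-m$. The regression on $\v r$ has
$b^*=g(\v 0)+\cO(L^{e_0})$ and, for $1\le m\le d$,
\[
  w_m^*=\sum_{\ell=1}^m\ \sum_{\substack{j_1,\dots,j_\ell\ge1\\ j_1+\dots+j_\ell=m}}
  \frac{k_{j_1}\cdots k_{j_\ell}}{\ell!\,k_m}\,
  \frac{\partial^\ell g}{\partial x_{j_1}\cdots\partial x_{j_\ell}}(\v 0)
  +\cO(L^{e_m}).
\]
\end{theorem}

\begin{proof}
By Taylor's formula with integral remainder,
$g(\v r(x))=\sum_{m=0}^d\gamma_mx^m+x^{d+1}R(x)$ with $R$ of class $C^1$.
Inserting $\v r(x)$ into the Taylor polynomial of $g$ shows that
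$\gamma_0=g(\v 0)$ and that $\gamma_m/k_m$ is the double sum in the statement.
The substitution $x=Lt$, $b=\gamma_0+L^{d+1}u_0$, $k_mw_m=\gamma_m+L^{d+1-m}u_m$
gives
\[
  \cL=L^{2d+2}\,\Big\langle\Big(\sum_{m=0}^du_mt^m-t^{d+1}R(Lt)\Big)^2\Big\rangle .
\]
The average is minimized by the orthogonal projection of $t^{d+1}R(Lt)$ onto the
polynomials of degree at most $d$. The coefficients $u_m(L)$ of this projection
are $C^1$ near $L=0$, and the reflection $(L,t)\mapsto(-L,-t)$ gives
$u_m(-L)=(-1)^{d+1-m}u_m(L)$. Thus $u_m=\cO(1)$ for every $m$, and $u_m=\cO(L)$
when $d+1-m$ is odd. In both cases $L^{d+1-m}u_m=\cO(L^{e_m})$.
\end{proof}

The exponent in \citet{LHT} is $2(\lceil d/2\rceil-\lfloor m/2\rfloor)$. It equals
$e_m$ unless $d$ and $m$ are both even, in which case $e_m$ is larger by two.

In contrast with Theorem~\ref{thm:main}, the passage to the model matters here.
For $g=x_1^2$, the fit is exact with $f=x_2$ on the curve $(x,x^2,x^3)$, and with
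$f=x_2-x_3$ on the curve $(x,x^2+x^3,x^3)$. The two curves have the same monomial
model but different values of $w_3^*$.

\end{document}
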